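# Concavity of scale functions via a critical discount rate, with an application to optimal dividends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W^{(q)}$ be the scale function of a spectrally negative Lévy process, $\zeta_q$ its exponential growth rate, and $W_{\zeta_q}(x)=e^{-\zeta_qx}W^{(q)}(x)$. Egami and Yamazaki (2010) assume that $W_{\zeta_q}$ is concave in their analysis of phase-type fitting. We ask for which $q$ this holds and how badly it can fail. We show that every such process has a critical rate $q^*\in[0,\infty]$ such that $W_{\zeta_q}$ is concave exactly when $q\ge q^*$. This rate is finite if and only if some $W_{\zeta_q}$ is concave near the origin. For every $q\ge0$, the derivative $W'_{\zeta_q}$ can increase by at most the factor $e$. For $q>0$, the same holds for the marginal value of capital in de Finetti's dividend problem. The constant $e$ is optimal, even for phase-type jumps.

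**Key words:** scale functions; spectrally negative Lévy processes; Esscher transform; phase-type models; de Finetti's dividend problem

## 1. Introduction

In the dividend problem of de Finetti (1957), a company chooses how to pay out its surplus before ruin. When the surplus is a spectrally negative Lévy process, Avram et al. (2007) expressed the value of a barrier strategy through the scale function $W^{(q)}$. Loeffen (2008), Kyprianou et al. (2010) and Loeffen and Renaud (2010) deduced the optimality of a barrier from the shape of this function, under completely monotone or log-convex assumptions on the jumps. Without such assumptions a barrier need not be optimal (Azcue and Muler, 2005).

Egami and Yamazaki (2010) approximate $W^{(q)}$ by the scale functions of processes with phase-type jumps. To obtain convergence of the derivatives, they assume that $W_{\zeta_q}(x)=e^{-\zeta_qx}W^{(q)}(x)$ is concave. On numerical evidence, they suggest that this is reasonable for general jumps. The assumption involves the discount rate as well as the process, which raises the question studied here. *For a given process, at which discount rates is $W_{\zeta_q}$ concave, and how far from concave can it be at the others?*

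The known sufficient conditions constrain the whole Lévy measure. Building on the log-convexity criterion of Hawkes (1977), Kyprianou et al. (2010) proved concavity in two cases:

- for $q=0$, when the mean is nonnegative and the integrated Lévy tail is log-convex;
- for all $q$, when the tail itself is log-convex.

Kyprianou and Rivero (2008) showed that concavity is equivalent to the ladder height exponent being a special Bernstein function. They also showed that this property survives a translation of that exponent. Such a translation multiplies the derivative of the scale function by an exponential, and is a different operation from a change of $q$. To our knowledge, concavity at different discount rates has not been compared before.

We first show that concavity is inherited as the discount rate increases. For all $0<x<y$, the function
$$q\mapsto e^{\zeta_q(x+y)}\big[W'_{\zeta_q}(y)-W'_{\zeta_q}(x)\big]$$
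is nonincreasing. Hence there is a critical rate $q^*\in[0,\infty]$. We then show that $q^*$ is finite as soon as some $W_{\zeta_q}$ is concave near zero. Thus, for large $q$, only the behavior at the origin matters. For phase-type jumps, $q^*$ is finite exactly when there is a Brownian component or the jump density is positive at zero.

We also bound the failure of concavity. For every process and every $q\ge0$,
$$W'_{\zeta_q}(y)\le e\,W'_{\zeta_q}(x),\qquad 0<x<y.$$
The value function of the dividend problem satisfies the same inequality, whether or not a barrier is optimal, and $e$ cannot be lowered in either case. The nearest general result known to us is the theorem of Shea and Wainger (1975) on convex Volterra kernels. When there is a Brownian component, it implies that $W'_{\zeta_q}$ has finite total variation, but it gives no pointwise comparison.

Section 2 reviews scale functions and the dividend problem. Section 3 treats the critical rate, and Section 4 the bounds with constant $e$. Section 5 contains examples. The proofs of the general results are in the appendix.

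## 2. Scale functions and the dividend problem

Let $X$ be a spectrally negative Lévy process whose paths are not monotone. We describe the sizes of its jumps by a measure $\Pi$ on $(0,\infty)$, so that its Laplace exponent is
$$\psi(s)=\hat\mu s+\tfrac12\sigma^2s^2+\int_0^\infty\big(e^{-sz}-1+sz1_{\{z<1\}}\big)\,\Pi(dz).$$
Put $\overline\Pi(x)=\Pi(x,\infty)$ and $\varepsilon=\sigma^2/2$. When $\int_{(0,1)}z\,\Pi(dz)$ is finite, put $\mu=\hat\mu+\int_{(0,1)}z\,\Pi(dz)$. A hat on a function denotes its Laplace transform. First derivatives of scale functions are right derivatives.

### 2.1. Scale functions

The facts quoted here are in Kyprianou (2014, Chapter 8) and Kuznetsov et al. (2012). For $q\ge0$, let $\zeta_q$ be the largest root of $\psi(s)=q$. The function $W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(s)-q)$ for $s>\zeta_q$. If $\tau_b^+$ and $\tau_0$ are the first passage times above $b$ and below $0$, then
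$$\mathbb E^x\big[e^{-q\tau_b^+};\,\tau_b^+<\tau_0\big]=\frac{W^{(q)}(x)}{W^{(q)}(b)},\qquad x\le b. \tag{2.1}$$

The function $W_{\zeta_q}(x)=e^{-\zeta_qx}W^{(q)}(x)$ is the $0$-scale function of the Esscher transform of $X$, whose exponent is $\psi(s+\zeta_q)-q$. It is bounded when $q>0$.

The excursion representation of scale functions gives the following standard fact.

**Lemma 2.1.** *The ratio $W^{(q)\prime}/W^{(q)}$ is finite, right-continuous and nonincreasing on $(0,\infty)$. In particular, $W^{(q)\prime}$ is right-continuous and lower semicontinuous there.*

We shall also use the function
$$\kappa_q(x)=\hat\mu-qx-\int_0^\infty\big(z\wedge x-z1_{\{z<1\}}\big)\,\Pi(dz),\qquad x>0.$$
It satisfies
$$\psi(s)-q=s^2\big(\varepsilon+\hat\kappa_q(s)\big),\qquad \kappa_q'=-q-\overline\Pi,\qquad \kappa_0(\infty)=\psi'(0+). \tag{2.2}$$
The next lemma is a form of the familiar fact that large jumps act as killing.

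**Lemma 2.2.** *Suppose that $X$ and $\tilde X$ have the same $\sigma$, and that $\kappa_q=\tilde\kappa_{\tilde q}$ on $(0,b)$. Then $W^{(q)}=\tilde W^{(\tilde q)}$ on $[0,b)$.*

### 2.2. The dividend problem

Let $q>0$. A strategy is an adapted, nondecreasing, left-continuous process $L$ with $L_0=0$ and $L_{t+}-L_t\le U_t\vee0$, where $U=X-L$. With ruin time $\sigma^L=\inf\{t>0:U_t<0\}$, the value function is
$$v(x)=\sup_L\mathbb E^x\int_{[0,\sigma^L]}e^{-qt}\,dL_t,\qquad x\ge0.$$
We set $v=0$ on $(-\infty,0)$.

The barrier strategy at $a>0$ has value $W^{(q)}(x)/W^{(q)\prime}(a)$ for $x\le a$; see Avram et al. (2007) and Kyprianou (2014, Chapter 10). Let $m=\inf_{a>0}W^{(q)\prime}(a)$. Since $W^{(q)\prime}\ge\zeta_qW^{(q)}\to\infty$, we can fix a convergent sequence $a_n>0$ with $W^{(q)\prime}(a_n)\to m$. Its limit $a^*$ is the usual candidate for the optimal barrier.

## 3. Concavity of scale functions as the discount rate varies

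### 3.1. A representation for all discount rates

Put $\Pi_0(dz)=e^{-\zeta_0z}\Pi(dz)$. Then
$$\psi'(\zeta_0+s)=\psi'(\zeta_0+)+\sigma^2s+\int_0^\infty(1-e^{-sz})\,z\,\Pi_0(dz),$$
with $\psi'(\zeta_0+)\ge0$. This is the Laplace exponent of a subordinator $S$, which is sent to $\infty$ when killed. Attach to its jumps independent variables $V_r$, uniform on $[0,1]$. On $\{S_t<\infty\}$, define
$$P_t=\varepsilon t+\sum_{r\le t}V_r\,\Delta S_r .$$

The pair $(P,S-P)$ is the bivariate subordinator used by Duquesne and Le Gall (2002) in the study of Lévy trees. The uniform splitting of jumps also underlies the Pollaczek–Khinchine formula. We use it to place all the functions $W_{\zeta_q}$ on one probability space.

**Lemma 3.1.** *For every $q\ge0$,*
$$W_{\zeta_q}(x)=\int_0^\infty\mathbb E\big[e^{-(\zeta_q-\zeta_0)S_t};\ S_t<\infty,\ P_t\le x\big]\,dt,\qquad x\ge0. \tag{3.1}$$
*Let $A_t$ be the event that $S_t<\infty$ and $S$ has jumped by time $t$. On $A_t$, the conditional law of $P_t$ given $S$ has a log-concave density $g_t$. This density vanishes outside $[0,S_t]$ and is symmetric about $S_t/2$.*

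The discount rate enters (3.1) only through the weight attached to $S_t$. The same variable $S_t$ locates the mode of $g_t$, and so decides where $g_t$ increases. The results of this section rest on that observation.

### 3.2. The critical discount rate

**Theorem 3.1.** *For all $0<x<y$, the function*
$$q\mapsto e^{\zeta_q(x+y)}\big[W'_{\zeta_q}(y)-W'_{\zeta_q}(x)\big]$$
*is nonincreasing on $[0,\infty)$. Consequently, if $W_{\zeta_q}$ is concave on an interval in $(0,\infty)$, then so is $W_{\zeta_r}$ for every $r\ge q$.*

When the second derivatives exist, the theorem shows that $e^{2\zeta_qx}W''_{\zeta_q}(x)$ is nonincreasing in $q$.

By (3.1), $W_{\zeta_q}(x)$ is continuous in $q$. The set of rates at which it is concave is therefore closed, which gives the following.

**Corollary 3.1.** *There is $q^*\in[0,\infty]$ such that $W_{\zeta_q}$ is concave on $(0,\infty)$ if and only if $q\ge q^*$.*

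**Remark 3.1.** Suppose that $\psi'(0+)\ge0$. Theorem 3.1 says that concavity of $W^{(0)}$ is preserved by Esscher transforms with positive parameter. Theorem 2.1 of Kyprianou et al. (2010) states that $W^{(0)}$ is concave if $\Pi$ has a positive density and $x\mapsto\int_x^\infty\overline\Pi(z)\,dz$ is log-convex. These hypotheses therefore give $q^*=0$. For $q>0$, their Theorem 2.6 required the stronger condition that $\overline\Pi$ be log-convex.

### 3.3. Finiteness of the critical rate

**Theorem 3.2.**

1. *Suppose that $\sigma>0$, or that $\Pi(0,\eta)>0$ for every $\eta>0$. Then, for each $\delta>0$, the function $W_{\zeta_q}$ is concave on $[\delta,\infty)$ for all sufficiently large $q$.*
2. *For every $X$, we have $q^*<\infty$ if and only if $W_{\zeta_q}$ is concave on $(0,\delta)$ for some $q\ge0$ and $\delta>0$.*

The condition at the origin can often be checked directly.

**Corollary 3.2.**

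1. *If $\sigma>0$ and $\int_{(0,1)}z\,\Pi(dz)<\infty$, then $q^*<\infty$.*
2. *Suppose that $\sigma=0$ and $\Pi(dz)=\lambda f(z)\,dz$, where $f$ is a probability density continuous on $[0,\infty)$. Then*
$$W''_{\zeta_q}(0+)=\frac{\lambda}{\mu^3}\big(\lambda\hat f(\zeta_q)^2-\mu f(0)\big), \tag{3.2}$$
*and $q^*<\infty$ if and only if $f(0)>0$.*
3. *If $\Pi$ is infinite and $\overline\Pi$ is log-convex on some interval $(0,\delta)$, then $q^*<\infty$.*

*In particular, for phase-type jumps with density $\boldsymbol\alpha e^{\boldsymbol Tz}\boldsymbol t$, we have $q^*<\infty$ if and only if $\sigma>0$ or $\boldsymbol\alpha\boldsymbol t>0$.*

In parts 1 and 3 the large jumps are arbitrary. Their law may have atoms, gaps or heavy tails.

## 4. Bounds for scale functions that are not concave

### 4.1. Bounds on the derivative

**Theorem 4.1.** *For every $q\ge0$ and all $0<x<y<z$,*
$$W^{(q)\prime}(y)\le e\,\max\big\{W^{(q)\prime}(x),\,W^{(q)\prime}(z)\big\} \tag{4.1}$$
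*and*
$$W'_{\zeta_q}(y)\le e\,W'_{\zeta_q}(x). \tag{4.2}$$

For completely monotone Lévy densities, both inequalities hold with constant $1$ (Loeffen, 2008). The theorem says that they hold for every process, up to the factor $e$.

The case $q=0$ has a meaning in queueing theory. In a stable M/G/1 queue, the density $p$ of the stationary waiting time on $(0,\infty)$ is a multiple of $W^{(0)\prime}$. Hence $p(y)\le e\,p(x)$ for $x<y$, whatever the service distribution.

**Remark 4.1.** The convergence of derivatives in phase-type fitting remains valid on $(0,\infty)$ when concavity fails. If $\psi_n\to\psi$ pointwise, the continuity theorem for Laplace transforms gives $W_n^{(q)}\to W^{(q)}$ on $(0,\infty)$. By Lemma 2.1 the logarithms of these functions are concave. Their derivatives therefore converge wherever $W^{(q)}$ is differentiable.

### 4.2. Bounds on the marginal value of capital

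**Theorem 4.2.** *For every $q>0$, the value function $v$ is locally Lipschitz on $(0,\infty)$. If $v$ is differentiable at $x$ and $y$, where $0<x<y$, then*
$$v'(y)\le e\,v'(x). \tag{4.3}$$
*Moreover, $1\le v'\le e$ almost everywhere on $(a^*,\infty)$.*

No assumption is made on the form of an optimal strategy. Section 5.2 shows that $e$ is the best constant in (4.1), (4.2) and (4.3).

## 5. Examples

### 5.1. Jumps with two phases

Let $\sigma=0$ and $\Pi(dz)=\lambda\big(p+(1-p)z\big)e^{-z}\,dz$, with $0\le p<1$. For $q>0$, the equation $\psi(s)=q$ has three roots: $\zeta_q$, and one negative root on each side of the double pole at $-1$.

It follows that $W''_{\zeta_q}$ is a combination of two decaying exponentials, so it has at most one zero on $[0,\infty)$. It is eventually negative, because $W'_{\zeta_q}$ is positive and tends to zero. Thus concavity is equivalent to $W''_{\zeta_q}(0+)\le0$. By (3.2), this reads
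$$\lambda\,\frac{(1+p\zeta_q)^2}{(1+\zeta_q)^4}\le\mu p .$$
For example, if $\mu=1$, $\lambda=0.39$ and $p=1/39$, equality holds at $\zeta_q=1$. Hence $q^*=\psi(1)=0.71$.

For $p=0$ we have $q^*=\infty$, although the roots are real and distinct. So distinct roots do not make $W'_{\zeta_q}$ completely monotone, and Corollary 3.1(3) of Egami and Yamazaki (2010) needs a further hypothesis. It does hold in their hyperexponential case.

### 5.2. Erlang jumps and the optimality of $e$

Let $\sigma=0$ and $\mu=1$. Let jumps arrive at rate $\rho<1$, with sizes $Z_n$ that are Erlang with $n$ phases and mean $1$. Put $k_n(x)=\rho\,\mathbb P(Z_n>x)$. Expanding the Laplace transform gives
$$W_n^{(q)\prime}=\sum_{j\ge1}(k_n+q)^{*j}.$$
We have $k_n\le\rho$, and $k_n\to\rho$ on $[0,1)$. Dominated convergence gives $W_n^{(0)\prime}(x)\to\rho e^{\rho x}$ for $0<x<1$, which is the classical M/D/1 expression.

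Given $C<e$, we can therefore choose $\rho$, $n$ and $0<x<y<1$ with
$$W_n^{(0)\prime}(y)>C\,W_n^{(0)\prime}(x).$$
The function $W_n^{(0)\prime}$ is positive, continuous and integrable. Hence there is $z>1$ at which it is smaller than its minimum over $[0,1]$.

These strict inequalities persist for small $q>0$, so (4.1) and (4.2) fail with $C$ in place of $e$. For such $q$ we also have $a^*\ge1$. Then $v=W_n^{(q)}/m$ on $(0,1)$ by (A.8), and (4.3) fails with $C$ as well.

### 5.3. Brownian motion plus jumps

Our first example shows that raising the premium can destroy concavity, in contrast to raising the discount rate. Let
$$\psi(s)=\mu s+s^2+\lambda(e^{-s}-1),\qquad \mu>\lambda>0.$$
This family is closed under Esscher transforms with positive parameter. By Corollary 3.2(1), it contains a process for which $W^{(0)}$ is concave. Keep its $\lambda$ and increase $\mu$. By Lemma 2.2,
$$W^{(0)}(x)=\frac{e^{\alpha x}-e^{-\gamma x}}{\alpha+\gamma},\qquad 0\le x<1,$$
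where $\alpha>0$ and $-\gamma<0$ solve $s^2+\mu s=\lambda$. As $\mu\to\infty$, we have $\alpha\sim\lambda/\mu$ and $\gamma\sim\mu$. Eventually $\alpha^2e^\alpha>\gamma^2e^{-\gamma}$, so $W^{(0)\prime\prime}(1-)>0$ and $0<q^*<\infty$.

Our second example shows that a Brownian component alone does not make $q^*$ finite.

**Proposition 5.1.** *Let $\sigma^2=2$ and $\Pi=\sum_{j\ge1}c_j\delta_{z_j}$, where $z_j=2^{-j^2}$ and $c_j=2^{2j^2-j}$. Then $q^*=\infty$ for every $\hat\mu$.*

## Appendix A. Proofs

### A.1. Proof of Lemmas 2.2 and 3.1

For Lemma 2.2, write $W=W^{(q)}$ and $\tilde W=\tilde W^{(\tilde q)}$. By (2.2) and uniqueness of Laplace transforms,
$$W-\tilde W=dW*d\tilde W*(\tilde\kappa_{\tilde q}-\kappa_q)\quad\text{a.e.},$$
where the measures include their atoms at zero. The right side vanishes almost everywhere on $[0,b)$, and the left side is continuous there.

For Lemma 3.1, put $\beta=\zeta_q-\zeta_0$. For $s>0$, the exponential formula gives
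$$\mathbb E\big[e^{-\beta S_t-sP_t};\,S_t<\infty\big]=\exp\Big(-t\int_0^1\psi'(\zeta_q+su)\,du\Big)=\exp\Big(-t\,\frac{\psi(\zeta_q+s)-q}{s}\Big).$$
The integral over $t$ equals $s/(\psi(\zeta_q+s)-q)$. This is the Laplace transform of the measure $dW_{\zeta_q}$, which proves (3.1).

Given $S$, the variable $P_t-S_t/2=\sum_{r\le t}(V_r-\frac12)\Delta S_r$ is an absolutely convergent sum of independent centered uniform variables. Its law is symmetric, and on $A_t$ it has a density. The law is log-concave, because log-concavity is preserved by convolution (Prékopa, 1973) and by weak limits. ∎

### A.2. Proof of Theorem 3.1

Write $w_\beta=W'_{\zeta_q}$ when $\beta=\zeta_q-\zeta_0$, and put
$$D_\beta(x,y)=e^{\beta(x+y)}\big(w_\beta(y)-w_\beta(x)\big).$$
We must show that $D_\beta(x,y)$ is nonincreasing in $\beta\ge0$.

Let $\Lambda=\psi'(\zeta_0+)+\int z\,\Pi_0(dz)\in[0,\infty]$. With probability $e^{-\Lambda t}$, the process $S$ has neither jumped nor been killed by time $t$. On that event $P_t=\varepsilon t$ and $S_t=2\varepsilon t$. Lemma 3.1 thus gives, for almost every $x>0$,
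$$w_\beta(x)=\varepsilon^{-1}e^{-(\Lambda/\varepsilon+2\beta)x}+\int_0^\infty\mathbb E\big[e^{-\beta S_t}g_t(x);A_t\big]\,dt. \tag{A.1}$$
The first term is omitted if $\varepsilon=0$ or $\Lambda=\infty$.

Fix $0\le\beta<\gamma$, and take $x<y$ at which (A.1) holds for both parameters. With $\Gamma_t=x+y-S_t$, we obtain
$$D_\beta(x,y)-D_\gamma(x,y)=R+\int_0^\infty\mathbb E\Big[\big(e^{\gamma\Gamma_t}-e^{\beta\Gamma_t}\big)\big(g_t(x)-g_t(y)\big);A_t\Big]dt. \tag{A.2}$$
Here $R=0$ if the first term of (A.1) is omitted. Otherwise
$$\varepsilon R=e^{-\Lambda x/\varepsilon}\big(e^{\gamma(y-x)}-e^{\beta(y-x)}\big)+e^{-\Lambda y/\varepsilon}\big(e^{-\beta(y-x)}-e^{-\gamma(y-x)}\big),$$
so that
$$R\ge\varepsilon^{-1}e^{-\Lambda x/\varepsilon}(\gamma-\beta)(y-x). \tag{A.3}$$

If $\Gamma_t\ge0$, then $x$ is at least as close as $y$ to the center $S_t/2$. Since $g_t$ is symmetric and unimodal, $g_t(x)\ge g_t(y)$. If $\Gamma_t\le0$, the reverse inequality holds. The two factors in the expectation in (A.2) therefore have the same sign, and $D_\beta(x,y)\ge D_\gamma(x,y)$.

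Right-continuity of $w_\beta$ and $w_\gamma$ extends this to all $0<x<y$. ∎

### A.3. Proof of Theorem 3.2

We keep the notation of A.2. We use (4.2), whose proof in A.5 does not depend on this section.

**Step 1: an upper bound for $D_0$.** Let $\theta=w_0/W_{\zeta_0}$. For $\delta\le x<y$, Lemma 2.1 and (4.2) give
$$D_0(x,y)\le\theta(x)\big(W_{\zeta_0}(y)-W_{\zeta_0}(x)\big)\le C_\delta(y-x),\qquad C_\delta=e\,\theta(\delta)\,w_0(\delta). \tag{A.4}$$

In Steps 2 and 3 we prove the following claim.

*If $\ell>0$ belongs to the support of $\Pi$, then $w_\gamma$ is nonincreasing on $[600\ell,\infty)$ for all large $\gamma$.*

Replacing $X$ by $X/\ell$, we may assume that $\ell=1$.

**Step 2: a lower bound for $D_0-D_\gamma$.** Let $600\le x<y<2x$. Let $G_t(x)$ be the event that $A_t$ holds, $S_t\le3x/2$, and no jump of $S$ up to time $t$ exceeds $2$.

On this event the center $c=S_t/2$ is at most $3x/4$, and
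$$\operatorname{Var}(P_t\mid S)=\tfrac1{12}\sum_{r\le t}(\Delta S_r)^2\le S_t/6\le x/4.$$
Unimodality and Chebyshev's inequality give
$$\tfrac x8\,g_t(x)\le\mathbb P\big(7x/8\le P_t\le x\mid S\big)\le16/x.$$
Also $g_t(c)\ge1/S_t\ge2/(3x)$. Hence $g_t(x)/g_t(c)\le192/x<1/e$. Log-concavity now gives $g_t(y)\le g_t(x)e^{-(y-x)/x}$, and so
$$g_t(x)-g_t(y)\ge\frac{y-x}{2x}\,g_t(x).$$

Moreover $\Gamma_t\ge x/2$ on $G_t(x)$. The integrand in (A.2) is nonnegative, so we may restrict it to this event. For $x$ and $y$ outside a null set, we find
$$D_0(x,y)-D_\gamma(x,y)\ge\big(e^{\gamma x/2}-1\big)\frac{y-x}{2x}H(x),\qquad H(x)=\int_0^\infty\mathbb E\big[g_t(x);G_t(x)\big]dt. \tag{A.5}$$

**Step 3: $H$ decays at most exponentially.** Fix $n\ge85$, and let $x\in I_n=[0.85n,\,0.85(n+1))$. Let $G_{t,n}$ be the event that $A_t$ holds, $S_t\le1.02n$, and no jump up to time $t$ exceeds $2$. Then $G_{t,n}\subset G_t(x)$. The function $x\mapsto\mathbb E[g_t(x);G_{t,n}]$ is a density of the measure $\mathbb P(P_t\in dx,\,G_{t,n})$. We bound this measure from below on $I_n$.

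The jumps $(u,z)$ of $(P,S)$ have intensity $du\,\Pi_0(dz)$ on $0<u<z$. Call a jump *marked* if $u\in[0.8,0.9]$ and $z\in[0.99,1.01]$. Marked jumps arrive at rate $\rho=\Pi_0[0.99,1.01]/10>0$, and their $u$-components are uniform on $[0.8,0.9]$. Deleting them leaves a process $(P^0,S^0)$ independent of them.

Choose $\tau>0$ with $\mathbb P(S^0_\tau\le0.01)\ge1/2$, and let $n\tau/2\le t\le n\tau$. Consider two independent events.

- Exactly $n$ marked jumps occur by time $t$. Since $n!\le n^n$, this has probability at least $(\rho\tau e^{-\rho\tau}/2)^n$.
- The process $S^0$ increases by at most $0.01$ on each of the first $n$ consecutive intervals of length $\tau$. This has probability at least $2^{-n}$.

Their intersection is contained in $G_{t,n}$. Conditionally on it, $P_t=P^0_t+\Sigma_n$, where $0\le P^0_t\le0.01n$ and $\Sigma_n$ is an independent sum of $n$ uniform variables on $[0.8,0.9]$. For $x\in I_n$, we have $x-P_t^0\in[0.84n,0.86n]$.

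The density of $\Sigma_n$ is unimodal and symmetric about $0.85n$. On $[0.84n,0.86n]$ it is therefore at least
$$\frac{\mathbb P(\Sigma_n\ge0.86n)}{0.04n}\ge\frac{0.4^n}{0.04n}.$$
Multiplying these bounds and integrating over $t$, we obtain $C<\infty$ such that $H(x)\ge e^{-Cx}$ for almost every $x\ge600$.

Together with (A.4) and (A.5), this gives
$$D_\gamma(x,y)\le(y-x)\Big[C_{600}-\frac{(e^{\gamma x/2}-1)e^{-Cx}}{2x}\Big].$$
For large $\gamma$, the bracket is negative for all $x\ge600$ simultaneously. Right-continuity removes the null set, and the claim follows.

**Step 4: proof of part 1.** If $\Pi$ charges every interval $(0,\eta)$, apply the claim with $600\ell\le\delta$.

Otherwise $\sigma>0$ and $\Lambda<\infty$. If $\Pi=0$, then (A.1) shows that every $w_\gamma$ is nonincreasing. If $\Pi\ne0$, take $\ell$ in its support and $M>\max\{\delta,600\ell\}$. By (A.2)–(A.4),
$$D_\gamma(x,y)\le(y-x)\big[C_\delta-\gamma\varepsilon^{-1}e^{-\Lambda M/\varepsilon}\big],\qquad\delta\le x<y<M.$$
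This is negative for large $\gamma$, and the claim covers $[600\ell,\infty)$.

**Step 5: proof of part 2.** Necessity is clear. For sufficiency, suppose that some $W_{\zeta_q}$ is concave on $(0,\delta)$.

If the hypothesis of part 1 failed, then $\sigma=0$ and $\Pi$ would be a nonzero finite measure vanishing near zero. Lemma 2.2 would give, for small $x$,
$$W_{\zeta_q}(x)=\frac1\mu\exp\Big(\frac x\mu\int e^{-\zeta_qz}\,\Pi(dz)\Big),$$
which is strictly convex. So part 1 applies.

For large $r$, the function $W_{\zeta_r}$ is thus concave on $[\delta/2,\infty)$. By Theorem 3.1 it is also concave on $(0,\delta)$. Hence it is concave on $(0,\infty)$. ∎

### A.4. Proof of Corollary 3.2

**Part 1.** Fix $q>0$, write $w=W'_{\zeta_q}$, and set
$$\chi(x)=\psi'(\zeta_q)+\int_0^\infty(z-x)^+e^{-\zeta_qz}\,\Pi(dz).$$
Then $\psi(s+\zeta_q)-q=s^2(\varepsilon+\hat\chi(s))$. Whenever $\sigma>0$ we have $W_{\zeta_q}(0)=0$, and therefore
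$$\varepsilon w+\chi*w=1\quad\text{a.e.} \tag{A.6}$$

Under the hypothesis of part 1, $\chi$ is bounded and continuous on $[0,\infty)$. Let $r$ be the continuous solution of $\varepsilon r+\chi*r=\chi$. Laplace transforms give $\varepsilon w(x)=1-\int_0^xr(u)\,du$. Since $r(0)=\chi(0)/\varepsilon>0$, the function $w$ decreases near zero. Theorem 3.2 applies.

**Part 2.** Put $k(x)=\lambda\int_x^\infty e^{-\zeta_qz}f(z)\,dz$. Then $\psi(s+\zeta_q)-q=s(\mu-\hat k(s))$, so $w=W'_{\zeta_q}$ solves
$$\mu w=k/\mu+k*w.$$
Hence $w$ is $C^1$ on $[0,\infty)$, with $w(0)=k(0)/\mu^2$ and $\mu w'(0)=k'(0)/\mu+k(0)w(0)$. This is (3.2).

If $f(0)=0$, the right side of (3.2) is positive for every $q$, so $q^*=\infty$. If $f(0)>0$, it is negative for large $q$, and Theorem 3.2 applies.

**Part 3.** By part 1, we may assume that $\sigma=0$ or $\int_{(0,1)}z\,\Pi(dz)=\infty$. In both cases $\kappa_0(0+)>0$. Decrease $\delta$ so that $\kappa_0(\delta)>0$ and $\overline\Pi$ is positive and log-convex on $(0,\delta]$.

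For $b<\delta$, let $-h$ be the right derivative of $\log\overline\Pi$ at $b$. Since $\overline\Pi(0+)=\infty$, we have $h\to\infty$ as $b\downarrow0$. For small $b$, define $\tilde X$ to have the same $\sigma$ and the Lévy tail
$$\overline\Pi(x)1_{\{x\le b\}}+\overline\Pi(b)e^{-h(x-b)}1_{\{x>b\}}.$$
Choose its drift so that $\tilde\kappa_0=\kappa_0$ on $(0,b)$.

The new tail is log-convex, and hence so is its integrated tail. The new Lévy measure has a positive density. On $[b,\delta]$ the new tail lies below $\overline\Pi$, so (2.2) gives
$$\tilde\psi'(0+)\ge\kappa_0(\delta)-\overline\Pi(\delta)/h,$$
which is positive for small $b$. The theorem of Kyprianou et al. (2010) quoted in Remark 3.1 then shows that $\tilde W^{(0)}$ is concave.

By Lemma 2.2, $W^{(0)}$ is concave on $(0,b)$. On that interval,
$$W'_{\zeta_0}(x)=e^{-\zeta_0x}\big(W^{(0)\prime}(x)-\zeta_0W^{(0)}(x)\big)$$
is a product of nonnegative nonincreasing functions. Theorem 3.2 applies. ∎

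### A.5. Proof of Theorem 4.1

Write $W=W^{(q)}$, $w=W'$ and $\theta=w/W$. We first show that
$$w(t+h)\ge\big(W(t+h)-W(h)\big)\,\theta(t),\qquad t,h>0. \tag{A.7}$$

Let $0<s<t$ and $\tau=\tau_t^+\wedge\tau_0$. Apply (2.1) to the interval $[-h,t]$ and use the strong Markov property at $\tau$. This gives
$$W(s+h)=\mathbb E^s\big[e^{-q\tau}W(X_\tau+h)\big].$$
On downward exit, $W(X_\tau+h)\le W(h)$. Hence
$$W(s+h)\le W(t+h)\frac{W(s)}{W(t)}+W(h)\Big(1-\frac{W(s)}{W(t)}\Big).$$
This says that $t\mapsto(W(t+h)-W(h))/W(t)$ is nondecreasing. Its right derivative is nonnegative, which is (A.7).

Now let $M=\max\{w(x),w(z)\}$. If $M=0$, then $w(y)=0$ by Lemma 2.1. We may therefore assume that $w(y)>M>0$. By lower semicontinuity, there are $x\le x'<y<z'\le z$ such that
$$w(x')\le M,\qquad w(z')\le M,\qquad w>M\ \text{ on }(x',z').$$

Let $0<t\le z'-x'$. Taking $h=z'-t$ in (A.7) gives $M\ge Mt\,\theta(t)$, so $\theta(t)\le1/t$. Put $c=W(x')/M$, so that $\theta(x')\le1/c$. Since $\theta$ is nonincreasing,
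$$\theta(x'+t)\le\min\{\theta(x'),\theta(t)\}\le\frac1{c\vee t}.$$
Integrating this bound gives
$$W(x'+t)\le Mc\,\exp\Big(\int_0^t\frac{ds}{c\vee s}\Big)\le eM\,(c\vee t).$$
The product of the last two estimates, at $t=y-x'$, is $w(y)\le eM$. This proves (4.1).

For (4.2), apply (4.1) to the $0$-scale function $W_{\zeta_q}$ of the Esscher transform. If $q>0$, this function is bounded, so we can let $z\to\infty$ along a sequence on which $W'_{\zeta_q}(z)\to0$. This proves (4.2) for $q>0$.

Integrating (4.2) gives
$$W_{\zeta_q}(y+h)-W_{\zeta_q}(y)\le e\big(W_{\zeta_q}(x+h)-W_{\zeta_q}(x)\big),\qquad h>0.$$
Let $q\downarrow0$, divide by $h$, and let $h\downarrow0$ to obtain the case $q=0$. ∎

### A.6. Proof of Theorem 4.2

Write $W=W^{(q)}$ and $w=W'$, and let $\mathcal L$ be the generator of $X$.

**Step 1: comparison of $v$ with $W$.** We first check that $m>0$. Since $X$ is not a pure drift, there is $y_0>0$ with $W'_{\zeta_q}(y_0)>0$. By (4.2), $w\ge W'_{\zeta_q}(y_0)/e$ on $(0,y_0]$. Also $w\ge\zeta_qW(y_0)$ on $[y_0,\infty)$.

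We next show that
$$v\le W/m\ \text{ on }(0,\infty),\qquad v=W/m\ \text{ on }(0,a^*). \tag{A.8}$$
Let $\phi$ be a smooth probability density supported in $(\eta,2\eta)$, and put
$$F(x)=\frac1m\int W(x+h)\,\phi(h)\,dh.$$
Then $F$ is smooth and nonnegative, and $F'\ge1$ on $[0,\infty)$. By (2.1), the process $e^{-qt}F(X_t)$ is a martingale until $X$ leaves any bounded interval $[-\eta,K]$. Hence $(\mathcal L-q)F=0$ on $[0,\infty)$.

For any strategy, Itô's formula now shows that
$$e^{-qt}F(U_{t+})+\int_{[0,t]}e^{-qs}\,dL_s,$$
stopped at ruin, is a nonnegative local supermartingale. Thus $v\le F$, and letting $\eta\downarrow0$ gives the upper bound. The barriers $a_n$ give the matching lower bound for $x<a^*$.

For $0<x<y$, we have
$$v(y)\ge v(x)+y-x,\qquad v(x)\ge v(y)\,\frac{W(x)}{W(y)}. \tag{A.9}$$
The first inequality comes from paying $y-x$ at once, and also holds for $x=0$. The second comes from paying nothing until the surplus reaches $y$.

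By (A.8) and (A.9),
$$y-x\le v(y)-v(x)\le\big(W(y)-W(x)\big)/m.$$
So $v$ is locally Lipschitz, and at its points of differentiability
$$1\le v'\le w/m. \tag{A.10}$$

**Step 2: large surplus.** The function $\kappa_q$ is continuous and strictly decreasing to $-\infty$. Let $b=\inf\{x>0:\kappa_q(x)<0\}$. We show that $v'=1$ on $(b,\infty)$.

Fix $b<b'<y$, and put $E=v(b')-b'\ge0$. By (A.9), $v(x)\le x^++E$ for all $x\le b'$. Take any strategy started from $y$, and let $T=\inf\{t:U_{t+}\le b'\}$.

Applying $\mathcal L-q$ to the function $x\mapsto x^+$ gives $\kappa_q(x)$ for $x>0$, and this is negative for $x\ge b'$. By Itô's formula,
$$e^{-qt}U_{t+}^++\int_{[0,t]}e^{-qs}\,dL_s,$$
stopped at $T$, is a nonnegative local supermartingale. On $\{T<\infty\}$, the dividends paid after $T$ have conditional discounted value at most
$$e^{-qT}v(U_{T+})\le e^{-qT}U_{T+}^++E.$$
Fatou's lemma gives $v(y)\le y+E$. The reverse inequality is in (A.9), so $v'=1$ on $(b,\infty)$.

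**Step 3: small surplus.** Suppose that $b>0$. Let $\tilde X$ have the same $\sigma$ as $X$ and the Lévy measure
$$\Pi|_{(0,b)}+\big(q+\Pi[b,\infty)\big)\delta_b.$$
By (2.2), we can choose its drift so that $\tilde\kappa_0=\kappa_q$ on $(0,b)$. Its mean is then $\kappa_q(b)=0$, so $\tilde\zeta_0=0$. Lemma 2.2 and (4.2), applied to $\tilde X$, give
$$w(y)\le e\,w(x),\qquad0<x<y<b. \tag{A.11}$$

**Step 4: conclusion.** Let $v$ be differentiable at $x$ and $y$, with $0<x<y$. If $y\ge b$, then $v'(y)=1\le v'(x)$, and both assertions hold at $y$. So assume that $y<b$.

If $y>a^*$, then $a_n<y$ for large $n$, and (A.11) gives $w(y)\le e\lim_n w(a_n)=em$. By (A.10), $v'(y)\le e\le e\,v'(x)$. This also proves the last assertion of the theorem.

If $y\le a^*$, then $x<a^*$. By (A.8), (A.10) and (A.11),
$$v'(y)\le\frac{w(y)}m\le\frac{e\,w(x)}m=e\,v'(x).$$
This completes the proof. ∎
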